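\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}

\title{Recovery bounds for $\ell_q$ optimization methods via elementary tail estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Hu, Li, Yang and Jiang obtained recovery bounds for $\ell_q$ minimization and $\ell_q$ regularization $(0<q\le1)$ in sparse linear regression under a $q$-restricted eigenvalue condition. We give short, self-contained proofs of their four main theorems, with no loss in hypotheses, constants or probabilities. For a deterministic design, the cone condition and all three bounds for the regularized estimator come from one scalar inequality. For a Gaussian design, we verify the restricted eigenvalue condition by testing a quadratic form at finitely many integer vectors. The probability estimates use only normal and chi-square tails and the union bound.
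\end{abstract}

\section{Introduction}

Sparse linear regression asks for an estimate of a vector $\beta^*\in\R^n$ with $s$ nonzero entries from the observations
\begin{equation}\label{model}
y=X\beta^*+e,\qquad e\sim\mathscr N(0,\sigma^2\mathbb I_m).
\end{equation}
The design $X\in\R^{m\times n}$ may be deterministic or random, and $m$ may be much smaller than $n$.

\subsection{$\ell_1$ and $\ell_q$ Optimization Problems}

For $0<q\le1$, write $\|\beta\|_q^q=\sum_j|\beta_j|^q$. Two standard estimators are the global solutions of
\begin{align*}
({\rm CP}_{q,\epsilon})\qquad&\min\ \|\beta\|_q\quad\text{s.t.}\quad\|y-X\beta\|_2\le\epsilon,\\
({\rm RP}_{q,\lambda})\qquad&\min\ \frac1{2m}\|y-X\beta\|_2^2+\lambda\|\beta\|_q^q.
\end{align*}
For $q=1$, Cand\`es, Romberg and Tao \cite{CRT} and Bickel, Ritov and Tsybakov \cite{BRT} bounded the estimation error by placing it in a cone on which $X$ is bounded below. This requirement on $X$ is the restricted eigenvalue condition (REC). Zhang and Zhang \cite{ZZ} developed a related theory for concave penalties, based on a property of the noise called null consistency; see also \cite{PZ}. Hu et al.\ \cite{Hu} introduced the $q$-REC and treated noiseless data.

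Li et al.\ \cite{Li} then treated model \eqref{model} under the $q$-REC. Their principal result consists of a prediction bound, an oracle inequality and an $\ell_2$ recovery bound for $({\rm RP}_{q,\lambda})$, for deterministic and for Gaussian designs \cite[Theorems 2 and 4]{Li}. Their Theorems 1 and 3 are the companion results for $({\rm CP}_{q,\epsilon})$.

\subsection{Existing Proofs}

The deterministic bounds for $({\rm RP}_{q,\lambda})$ are reached in \cite{Li} through Lemmas 6--9 and Proposition 4 of that paper, together with a block decomposition estimate from \cite{Hu}. The Gaussian case imports two much deeper results. One is the uniform concentration theorem \cite[Theorem 1.6]{Zhou}. The other, quoted from \cite{ANW}, is a form of the inequality of Raskutti, Wainwright and Yu \cite{RWY}, whose proof combines Gordon's comparison theorem, Gaussian concentration and peeling.

The simplest alternatives that we know for verifying an REC are due to Oliveira \cite{Ol} and to Lecu\'e and Mendelson \cite{LM}, following Rudelson and Zhou \cite{RZ}. They have two stages. First $X$ is bounded below uniformly over all sparse vectors, by a PAC-Bayesian argument in \cite{Ol} and by Vapnik--Chervonenkis theory in \cite{LM}. Then Maurey's sampling argument carries the bound to the cone.

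\subsection{Contributions of This Note}

Theorems \ref{t1}--\ref{t4} below contain the theorems of \cite{Li} with the same numbers. None of the cited results is used in their proofs. There are two simplifications.

For a deterministic design we keep the usual comparison of objective values, and the observation from \cite{Li} that it confines the estimator to a bounded set. We then work with a single quantity $E$, the left side of the oracle inequality. One estimate for $E$ yields the cone condition and all three conclusions, so the separate cone argument and the block decomposition disappear. This part shortens the known method.

For a Gaussian design we remove the hard step, namely the uniform bound over an infinite set of vectors. Maurey's random vector takes, up to scaling, only finitely many values. A chi-square estimate at each of them is enough, and the first of the two stages above can be omitted. No comparison theorem, peeling or empirical process bound remains, and the universal constants of \cite{Li} become explicit.

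Section 2 recalls the $q$-REC. Sections 3 and 4 treat deterministic and random designs. Section 5 is a supplement, not needed for Theorems \ref{t1}--\ref{t4}, on the convergence rate announced in \cite{Li}.

As for notation, $\delta_I$ agrees with $\delta$ on the index set $I$ and vanishes elsewhere, $X_{\cdot j}$ is the $j$th column of $X$, and $u_1,\dots,u_n$ is the standard basis of $\R^n$. We fix $0<q\le1$, $\sigma>0$, $J:={\rm supp}(\beta^*)$, $s:=|J|$, and an integer $t$ with $1\le s\le t$ and $s+t\le n$. In particular $n\ge2$.

\section{The Restricted Eigenvalue Condition}

Let $a>0$. We consider vectors $\delta\in\R^n$ and index sets $I$ satisfying the cone condition
\begin{equation}\label{cone}
|I|\le s,\qquad\|\delta_{I^c}\|_q^q\le a\|\delta_I\|_q^q.
\end{equation}
Let $I_*$ consist of $I$ and the indices of the $t$ largest $|\delta_j|$ outside $I$, with ties broken arbitrarily.

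\begin{Definition}[\cite{Li}]
A matrix $A$ with $n$ columns satisfies the $q$-{\rm REC}$(s,t,a)$ if
\[
\phi_q(s,t,a,A):=\min\left\{\frac{\|A\delta\|_2}{\|\delta_{I_*}\|_2}:\ \delta\ne0\text{ and }I\text{ satisfy \eqref{cone}}\right\}>0.
\]
\end{Definition}

Two constants occur in the results:
\[
K_a:=1+a^{\frac2q}\Big(\frac st\Big)^{\frac2q-1},\qquad
M_a:=\sqrt{s+t}+a^{\frac1q}\sqrt s\,\Big(\frac st\Big)^{\frac1q-1}.
\]
Both come from Stechkin's classical estimate for the tail of a vector.

\begin{Lemma}\label{norms}
If \eqref{cone} holds, then
\[
\|\delta_I\|_q^q\le s^{1-\frac q2}\|\delta_{I_*}\|_2^q,\qquad
\|\delta\|_2^2\le K_a\|\delta_{I_*}\|_2^2,\qquad
\|\delta\|_1\le M_a\|\delta_{I_*}\|_2.
\]
\end{Lemma}

\begin{proof}
The first bound follows from H\"older's inequality. Put $V:=\|\delta_{I^c}\|_q^q$, so that $V\le as^{1-q/2}\|\delta_{I_*}\|_2^q$. Every $j\notin I_*$ has $|\delta_j|^q\le V/t$. Hence, for $p=1,2$,
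\[
\sum_{j\notin I_*}|\delta_j|^p\le V\Big(\frac Vt\Big)^{\frac pq-1}
\le t\Big(\frac{as}t\Big)^{\frac pq}s^{-\frac p2}\|\delta_{I_*}\|_2^p.
\]
Add $\|\delta_{I_*}\|_2^2$ when $p=2$, and $\|\delta_{I_*}\|_1\le\sqrt{s+t}\,\|\delta_{I_*}\|_2$ when $p=1$.
\end{proof}

\section{Recovery Bounds for a Deterministic Design}

We first record the standard chi-square tail bound. Put $\psi(x):=\frac12(x-1-\log x)$, and note that
\[
\psi(5)>1,\qquad\psi(1/2)>1/12,\qquad\psi\big((1+\theta)^2\big)\ge\theta^2/2\quad(\theta\ge0).
\]

\begin{Lemma}\label{chi}
Let $g\sim\mathscr N(0,v\mathbb I_m)$ with $v\ge0$. Then $\exp(-m\psi(x))$ bounds $\PP(\|g\|_2^2>xmv)$ when $x>1$, and bounds $\PP(\|g\|_2^2<xmv)$ when $0<x<1$.
\end{Lemma}

\begin{proof}
Both events are empty if $v=0$, so assume $v=1$ by scaling. With $c:=\frac12(1-1/x)$, either event implies $c\|g\|_2^2\ge cxm$. Apply Markov's inequality, using $\EE\exp(c\|g\|_2^2)=(1-2c)^{-m/2}=x^{m/2}$.
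\end{proof}

From now on $\epsilon:=\sigma\sqrt{5m}$. By Lemma \ref{chi}, the event $\mathscr A:=\{\|e\|_2\le\epsilon\}$ has probability at least $1-\exp(-m)$. The constrained problem is handled by the usual argument \cite{CRT,Li}.

\begin{Theorem}\label{t1}
Suppose that $X$ satisfies the $q$-{\rm REC}$(s,t,1)$. With probability at least $1-\exp(-m)$, every optimal solution $\bar\beta$ of $({\rm CP}_{q,\epsilon})$ satisfies
\[
\|\bar\beta-\beta^*\|_2^2\le\frac{4K_1\epsilon^2}{\phi_q^2(s,t,1,X)}.
\]
\end{Theorem}

\begin{proof}
On $\mathscr A$ the vector $\beta^*$ is feasible. Thus $\delta:=\bar\beta-\beta^*$ satisfies $\|X\delta\|_2\le2\epsilon$ and, by subadditivity of $|\cdot|^q$,
\[
\|\delta_{J^c}\|_q^q-\|\delta_J\|_q^q\le\|\bar\beta\|_q^q-\|\beta^*\|_q^q\le0.
\]
So $\|\delta_{J_*}\|_2\le2\epsilon/\phi_q(s,t,1,X)$, and Lemma \ref{norms} gives the result.
\end{proof}

For the regularized problem, fix $a>1$, $0\le\theta<1$, $b\ge0$ and $r\ge\|\beta^*\|_q$, and set
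\[
\kappa:=\frac{a-1}{a+1},\qquad
\mu:=\sigma(1+\theta)\sqrt{\frac{2(1+b)\log n}m},\qquad
R:=2(1+r^q)^{1/q}.
\]
The conditions on the regularization parameter and on the columns are
\begin{gather}
\lambda\ge\max\Big\{\frac{\mu R^{1-q}}\kappa,\ \frac52\sigma^2\Big\},\label{lam}\\
\max_j\|X_{\cdot j}\|_2\le(1+\theta)\sqrt m.\label{col}
\end{gather}
The next theorem becomes \cite[Theorem 2]{Li} when $\lambda$ takes its smallest allowed value and $\gamma$ its largest.

\begin{Theorem}\label{t2}
Assume \eqref{lam} and \eqref{col}, and let $0<\gamma\le\phi_q(s,t,a,X)/\sqrt m$. With probability at least
\[
p_0:=1-\exp(-m)-\big(n^b\sqrt{\pi\log n}\big)^{-1},
\]
every optimal solution $\hat\beta$ of $({\rm RP}_{q,\lambda})$ satisfies
\begin{align}
\frac1m\|X\hat\beta-X\beta^*\|_2^2&\le\Big(\frac{2a\lambda}{\gamma^q}\Big)^{\frac2{2-q}}s,\label{pred}\\
\frac1{2m}\|X\hat\beta-X\beta^*\|_2^2+\lambda\|\hat\beta_{J^c}\|_q^q&\le\Big(\frac{2^{q/2}a\lambda}{\gamma^q}\Big)^{\frac2{2-q}}s,\label{oracle}\\
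\|\hat\beta-\beta^*\|_2^2&\le K_a\Big(\frac{2a\lambda}{\gamma^2}\Big)^{\frac2{2-q}}s.\label{rec}
\end{align}
\end{Theorem}

\begin{proof}
For $x>0$, a standard normal variable exceeds $x$ in modulus with probability at most $\sqrt{2/\pi}\int_x^\infty(z/x)\exp(-z^2/2)\,dz=\sqrt{2/\pi}\,x^{-1}\exp(-x^2/2)$. Taking $x=\sqrt{2(1+b)\log n}$ and summing over the columns, we get from \eqref{col} that
\[
\PP(\|X^\top e\|_\infty>m\mu)\le\big(n^b\sqrt{\pi\log n}\big)^{-1}.
\]
So, with probability at least $p_0$, both $\mathscr A$ and $\|X^\top e\|_\infty\le m\mu$ hold. We work on this event and put
\[
\delta:=\hat\beta-\beta^*,\qquad
E:=\frac1{2m}\|X\delta\|_2^2+\lambda\|\delta_{J^c}\|_q^q,\qquad
U:=\lambda\|\delta_J\|_q^q.
\]
Thus $E$ is the left side of \eqref{oracle}. Optimality of $\hat\beta$ gives
\begin{equation}\label{basic}
\frac1{2m}\|e-X\delta\|_2^2+\lambda\|\hat\beta\|_q^q\le\frac1{2m}\|e\|_2^2+\lambda\|\beta^*\|_q^q.
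\end{equation}
The right side is at most $\lambda(1+r^q)$. Hence all entries of $\hat\beta$, like those of $\beta^*$, have modulus at most $R/2$, and so $|\delta_j|\le R^{1-q}|\delta_j|^q$. Expanding the square in \eqref{basic} and using subadditivity of $|\cdot|^q$, we find
\begin{equation}\label{key}
E-U\le\frac1m\langle e,X\delta\rangle\le\mu R^{1-q}\|\delta\|_q^q\le\kappa(E+U).
\end{equation}
Since $(1+\kappa)/(1-\kappa)=a$, this says that $E\le aU$.

In particular $\delta$ and $J$ satisfy \eqref{cone}, so $\gamma^2\|\delta_{J_*}\|_2^2\le\|X\delta\|_2^2/m\le2E$. Lemma \ref{norms} now gives
\[
E\le aU\le a\lambda s^{1-\frac q2}\big(2E/\gamma^2\big)^{\frac q2}.
\]
Solving for $E$ yields \eqref{oracle}. The left sides of \eqref{pred} and \eqref{rec} are at most $2E$ and $2K_aE/\gamma^2$ respectively, so these bounds follow from \eqref{oracle}.
\end{proof}

\begin{Remark}
Optimality enters only through \eqref{basic}. The bounds therefore hold for every vector whose objective value is at most that of $\beta^*$; compare \cite[Remark 5]{Li}.
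\end{Remark}

\section{Recovery Bounds for a Random Design}

In this section $X$ is independent of $e$ and has independent $\mathscr N(0,\Sigma)$ rows. Write
\[
\zeta:=\max_j\Sigma_{j,j},\qquad
\Phi_a:=\phi_q(s,t,a,\Sigma^{1/2}),\qquad
H_a:=\zeta M_a^2/\Phi_a^2.
\]
The following proposition passes the $q$-REC from $\Sigma^{1/2}$ to $X$. Its averaging step is Maurey's argument, as in \cite[Lemma 5.1]{Ol} and \cite[Lemma 2.7]{LM}. Those lemmas assume a bound on all sparse vectors, whereas we test only a finite grid. The same use of a grid is familiar in quadratic optimization over polytopes \cite{BK,Nes}.

\begin{Proposition}\label{random}
Let $a>0$ and $\Phi_a>0$. If $m\ge1100H_a\log n$, then
\[
\PP\Big(\phi_q(s,t,a,X)\ge\tfrac12\sqrt m\,\Phi_a\Big)\ge1-\exp(-m/24).
\]
\end{Proposition}

\begin{proof}
Taking $\delta=u_1$ and $I=\{1\}$ in Definition 1 shows that $\Phi_a^2\le\zeta$, so $H_a\ge2$. Let $k:=\lceil20H_a\rceil$ and
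\[
Q(z):=\frac1m\|Xz\|_2^2-\frac12\|\Sigma^{1/2}z\|_2^2.
\]
Consider the finitely many conditions
\begin{equation}\label{tests}
Q(u_j)\le5\zeta,\qquad Q(\pm u_{j_0}\pm\dots\pm u_{j_k})\ge0,
\end{equation}
for all signs and all indices, with repetitions allowed. For fixed $z$ we have $Xz\sim\mathscr N(0,\|\Sigma^{1/2}z\|_2^2\,\mathbb I_m)$. By Lemma \ref{chi} with $x=5$ or $x=1/2$, each condition fails with probability at most $\exp(-m/12)$. Their number is at most
\[
n+(2n)^{k+1}\le n^{2k+3}\le n^{43H_a}\le\exp(m/24).
\]
So all of them hold with probability at least $1-\exp(-m/24)$. Fix such an $X$.

Let $\delta\ne0$ and $I$ satisfy \eqref{cone}, and scale $\delta$ so that $\|\delta\|_1=1$. Let $Y_0,\dots,Y_k$ be independent random vectors, each equal to ${\rm sign}(\delta_j)u_j$ with probability $|\delta_j|$. They have mean $\delta$. Since $Q$ is a quadratic form, \eqref{tests} gives
\[
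0\le\frac{\EE\,Q(Y_0+\dots+Y_k)}{k+1}=kQ(\delta)+\EE\,Q(Y_0)\le kQ(\delta)+5\zeta.
\]
By Lemma \ref{norms} we have $1\le M_a\|\delta_{I_*}\|_2$. Therefore
\[
\frac1m\|X\delta\|_2^2\ge\frac12\|\Sigma^{1/2}\delta\|_2^2-\frac{5\zeta}k
\ge\Big(\frac{\Phi_a^2}2-\frac{5\zeta M_a^2}k\Big)\|\delta_{I_*}\|_2^2
\ge\frac{\Phi_a^2}4\|\delta_{I_*}\|_2^2.\qedhere
\]
\end{proof}

The two theorems for random designs now follow by conditioning on $X$.

\begin{Theorem}\label{t3}
Suppose that $\Sigma^{1/2}$ satisfies the $q$-{\rm REC}$(s,t,1)$ and $m\ge1100H_1\log n$. With probability at least $(1-\exp(-m))(1-\exp(-m/24))$, every optimal solution $\bar\beta$ of $({\rm CP}_{q,\epsilon})$ satisfies
\[
\|\bar\beta-\beta^*\|_2^2\le\frac{16K_1\epsilon^2}{m\Phi_1^2}.
\]
\end{Theorem}

\begin{proof}
Condition on an $X$ in the event of Proposition \ref{random} with $a=1$, and apply Theorem \ref{t1}.
\end{proof}

\begin{Theorem}\label{t4}
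Let $a,\theta,b,r,\lambda$ be as in Theorem \ref{t2}, with $\theta>0$. Suppose that $\Sigma_{j,j}=1$ for all $j$, that $\Sigma^{1/2}$ satisfies the $q$-{\rm REC}$(s,t,a)$, and that
\[
m\ge\max\Big\{\frac{1100M_a^2}{\Phi_a^2},\ \frac4{\theta^2}\Big\}\log n.
\]
With probability at least $p_0\big(1-\exp(-m/24)-\exp(-\theta^2m/4)\big)$, every optimal solution $\hat\beta$ of $({\rm RP}_{q,\lambda})$ satisfies
\begin{align*}
\frac1m\|X\hat\beta-X\beta^*\|_2^2&\le\Big(\frac{2^{q+1}a\lambda}{\Phi_a^q}\Big)^{\frac2{2-q}}s,\\
\frac1{2m}\|X\hat\beta-X\beta^*\|_2^2+\lambda\|\hat\beta_{J^c}\|_q^q&\le\Big(\frac{8^{q/2}a\lambda}{\Phi_a^q}\Big)^{\frac2{2-q}}s,\\
\|\hat\beta-\beta^*\|_2^2&\le K_a\Big(\frac{8a\lambda}{\Phi_a^2}\Big)^{\frac2{2-q}}s.
\end{align*}
\end{Theorem}

\begin{proof}
Each column of $X$ has law $\mathscr N(0,\mathbb I_m)$. By Lemma \ref{chi}, condition \eqref{col} fails with probability at most $n\exp(-\theta^2m/2)\le\exp(-\theta^2m/4)$. Condition on an $X$ that satisfies \eqref{col} and lies in the event of Proposition \ref{random}, and apply Theorem \ref{t2} with $\gamma=\Phi_a/2$.
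\end{proof}

\begin{Remark}
This proves \cite[Theorems 3 and 4]{Li} with the universal constants there equal to $c_1=1100$, $c_2=1/24$, $c_3=4$, $c_4=1/4$ and $\tau=1$. The sample size condition in \cite[Theorem 4]{Li} also requires $\theta>0$.
\end{Remark}

\section{Recovery Bounds for a Vanishing Regularization Parameter}

The introduction and Remark 4 of \cite{Li} summarize Theorem \ref{t2} by the rate $O\big((\sigma^2\log n/m)^{1/(2-q)}s\big)$. This reading needs $\lambda$ to be of order $\sigma\sqrt{\log n/m}$, whereas \eqref{lam} keeps $\lambda\ge\frac52\sigma^2$ however large $m$ is. To cover the announced rate as well, we show that smaller parameters are allowed. The proof verifies the null consistency of \cite{ZZ} by random rounding to a lattice, a device used for the $\ell_1$ penalty in \cite{BHLL,CB}.

\begin{Proposition}\label{small}
Put $L:=(1+b)\log n+2/q$. Theorem \ref{t2} remains true, with $1-n^{-b}$ in place of $p_0$, if \eqref{lam} is replaced by
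\[
\lambda\ge\lambda_0:=(1+\theta)^q\Big(\frac\sigma\kappa\sqrt{\frac{2L}m}\Big)^{2-q}.
\]
\end{Proposition}

\begin{proof}
Condition \eqref{lam} and the two events served only to bound $\langle e,X\delta\rangle/m$ by $\kappa(E+U)$ in \eqref{key}. It therefore suffices to show that, with probability at least $1-n^{-b}$,
\begin{equation}\label{null}
\frac1m\langle e,X\delta\rangle\le\kappa\Big(\frac1{2m}\|X\delta\|_2^2+\lambda_0\|\delta\|_q^q\Big)\quad\text{for all }\delta\in\R^n.
\end{equation}
Set
\[
h:=\frac{\sigma\sqrt{2L/m}}{\kappa(1+\theta)},\qquad
F(w):=\frac{\kappa h}{\sigma^2}\langle e,Xw\rangle-\frac{\kappa^2h^2}{2\sigma^2}\|Xw\|_2^2.
\]
Since $\EE\exp F(z)=1$, we have $\PP(F(z)>L\|z\|_q^q)\le\exp(-L\|z\|_q^q)$ for each $z$. For integers $i\ge1$ we have $Li^q\ge L(1+q\log i)\ge L+2\log i$. Hence the sum of these probabilities over $z\in\mathbb Z^n\setminus\{0\}$ is at most
\[
\Big(1+2\sum_{i\ge1}\exp(-Li^q)\Big)^n-1\le\big(1+4\exp(-L)\big)^n-1\le2^{n^{-b}}-1\le n^{-b},
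\]
where we used $4\exp(-2)<\log2$. Fix $e$ such that $F(z)\le L\|z\|_q^q$ for all $z\in\mathbb Z^n$.

Given $w\in\R^n$, round its coordinates independently to adjacent integers, obtaining a random vector $Z$ with mean $w$. Then $\EE|Z_j|=|w_j|$, so $\EE|Z_j|^q\le|w_j|^q$ by concavity. Also ${\rm Var}\,Z_j\le\min\{|w_j|,1\}\le|w_j|^q$. By \eqref{col} and the choice of $h$,
\[
F(w)=\EE F(Z)+\frac{\kappa^2h^2}{2\sigma^2}\sum_j\|X_{\cdot j}\|_2^2\,{\rm Var}\,Z_j\le2L\|w\|_q^q.
\]
Taking $w=\delta/h$ and multiplying by $\sigma^2/(\kappa m)$ gives \eqref{null}.
\end{proof}

\begin{Remark}
Fix $q,a,b$ and $\gamma$. If $\sigma^2\log n\le m$, Proposition \ref{small} allows $\lambda$ to be a constant multiple of $\sigma\sqrt{\log n/m}$, which gives the announced rate. The choice $\lambda=\lambda_0$ gives $O(\sigma^2s\log n/m)$ in \eqref{pred}--\eqref{rec}, with no bound on $\|\beta^*\|_q$ required.
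\end{Remark}

\end{document}
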